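# On the optimal order of convergence under known Hessian structure

Claude

*Autonomous unpublished manuscript*

### Asymptotically matching bounds for deterministic first-order methods

Preprint, January 2027

**Abstract**

We determine, to leading order, how much a known linear structure of the Hessian can accelerate local convergence. Let $\mathcal A$ be any affine space of symmetric $n\times n$ matrices that contains a positive definite matrix, and let $m\ge1$ be the least number of matrix–vector products that determine an element of $\mathcal A$. Consider strongly convex functions with Lipschitz continuous Hessian whose Hessian at the minimizer belongs to $\mathcal A$. We prove that the best local r-order per evaluation that a deterministic first-order method can guarantee lies between the positive root of $t^{m+1}=t^m+1$ and $(2m+2)^{1/m}$. It therefore equals $1+(1+o(1))\ln(m)/m$ as $m\to\infty$, uniformly in $n$ and $\mathcal A$. For sparsity patterns with free diagonal entries, the same holds if the Hessian belongs to $\mathcal A$ at every point. The proof rests on a property of linear systems: for almost every right-hand side and almost every positive definite matrix in $\mathcal A$, an adaptive matrix–vector method cannot find the exact solution before it has determined the entire matrix.

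**Keywords.** Order of convergence, quasi-Newton methods, structured Hessians, mixed linear–nonlinear systems, lower complexity bounds, matrix–vector complexity

**AMS subject classifications.** 65H10, 65K05, 65Y20, 90C53, 90C60

## 1 Introduction

Minimizing a smooth, strongly convex function $f:\mathbb R^n\to\mathbb R$ amounts to solving

$$F(\bar u)=0,\qquad F:=\nabla f.$$

Often something is known about $F'=\nabla^2f$ in advance. Some equations may be affine, some entries may be constant, or the entries may satisfy linear relations. As in the least-change theory of Dennis and Walker [DW81], we express this by a known affine space $\mathcal A=A+\mathcal L$ that contains $F'(\bar u)$. We ask for the highest order of convergence that any method can obtain from this knowledge.

The answer depends on the *probing number* $m$ of $\mathcal L$. This is the least number of vectors $v^1,\dots,v^m$ such that every $X\in\mathcal L$ is determined by $Xv^1,\dots,Xv^m$. We fix such vectors with norm one and set $v^{k+m}:=v^k$. The following secant method evaluates $F$ once per iterate.

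---

**Algorithm SEC:** A structured secant method

**Input:** $u^0\in\mathbb R^n$ with $F(u^0)\ne0$

1. Let $\theta:=\|F(u^0)\|^{1/4}$, $h_1:=\dots:=h_m:=\theta^2$ and $h_{m+1}:=\theta^3$.
2. Let $u^k:=u^0+h_kv^k$ for $k=1,\dots,m+1$.
3. **For** $k=m+1,m+2,\dots$
   - let $B_k$ minimize $\sum_{j=k-m}^{k-1}h_j^{-2}\|B(u^j-u^k)-F(u^j)+F(u^k)\|^2$ over $B\in\mathcal A$;
   - let $h_{k+1}:=h_kh_{k-m}/\theta$ and $u^{k+1}:=u^k-B_k^{-1}F(u^k)+h_{k+1}v^{k+1}$.

---

Suppose that $\mathcal A$ consists of symmetric matrices, contains a positive definite one, and is not a single point. Our results are these.

- No deterministic method that uses values of $f$ and $\nabla f$ can guarantee a local r-order above $(2m+2)^{1/m}$ per evaluation on the strongly convex functions with Lipschitz continuous Hessian and $\nabla^2f(\bar u)\in\mathcal A$ (Theorem 3.3). Memory and arithmetic are unrestricted, and no genericity of $\mathcal A$ is assumed. For sparsity patterns with free diagonal entries, the bound persists if $\nabla^2f(u)\in\mathcal A$ for all $u$.
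- Algorithm SEC converges locally with r-order at least $\tau_m$, the positive root of $t^{m+1}=t^m+1$ (Theorem 3.2). Hence the optimal order is $1+(1+o(1))\ln(m)/m$ as $m\to\infty$, whatever $n$ is (Corollary 3.5).
- For almost every $b$, exactly $m$ matrix–vector products are needed to solve $Mz=b$ for positive definite $M\in\mathcal A$. A measurable method with fewer products succeeds only on a null set of matrices (Theorem 2.4).

This work starts from a result of Mannel [Man21]. If only $d$ of the $n$ equations are nonlinear and the initial matrix is exact in the other rows, then Gay's $2n$-step q-quadratic convergence of Broyden's method [Gay79] improves to $2d$ steps. The r-order is then at least $2^{1/(2d)}$. Mannel points out that the theory of structured updates does not say how the rate depends on the underlying spaces. He also shows that the subspace property behind his result fails for the BFGS update, the standard choice in minimization. We show that in minimization the number that takes the place of $d$ is always $m$. For gradients with $d$ nonlinear components we have $m=d$, but $m$ can be small even if every equation is nonlinear.

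The main difficulty is that a method need not learn the Hessian in order to locate the minimizer. For nonsymmetric or indefinite systems, solving can indeed be much cheaper than recovering the matrix, and Mannel's reduction is an example, cf. Remark 2.5. We prove that positive definiteness excludes all such shortcuts.

Algorithm SEC combines known ideas. The order $\tau_n$ is classical for Wolfe's secant method with iterates in general position [Wol59], [OR00, Chapter 11], and Brent [Bre73] compares the efficiency of related methods. Recovering sparse Hessians from few products is the subject of [PT79, CM84], and [FGL97] fits them to several secant pairs by least squares. Recovery in general linear families is studied in [HT24, Ott23, AAC+25].

Our main contribution is the bound for all methods. Limits on the order are known for scalar equations [BWW73] and for classes of stationary methods [Woź74]. Like these works and [NY83], we perturb the problem without changing the data already seen. Lower bounds for solving linear systems by matrix–vector products are given in [NY83, BHSW20, DEM26, HHT26]. They are expressed through the dimension and the condition number. We are not aware of published bounds that apply to every Hessian structure.

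Section 2 treats linear systems, first exactly and then quantitatively. Section 3 derives the bounds on the order. Section 4 contains examples, and Section 5 summarizes.

**Notation.** We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $\preceq$ for their usual order, and $\mathcal B^+$ for the positive definite elements of $\mathcal B\subset\mathbb S^n$. Vectors carry the Euclidean norm and matrices the spectral norm. Components are denoted by $u_j$, matrix entries by $X^{j,l}$, coordinate vectors by $e^l$, and the span of $E$ by $\langle E\rangle$. For $\mathcal K\subset\mathbb S^n$ we set $\mathcal Kz:=\{Xz:X\in\mathcal K\}$. Null sets refer to Lebesgue measure on the affine space in question.

## 2 A property of structured positive definite systems

We work in the following setting.

**Assumption 2.1.** Let $\mathcal L\neq\{0\}$ be a subspace of $\mathbb S^n$, let $A\in\mathbb S^n$ be positive definite, and let $\mathcal A:=A+\mathcal L$.

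**Definition 2.2.** For a subspace $\mathcal K\subset\mathbb S^n$ we set

$$\mathcal K[v^1,\dots,v^k]:=\{X\in\mathcal K: Xv^1=\dots=Xv^k=0\}.$$

The *probing number* $m$ of $\mathcal L$ is the least $k$ such that $\mathcal L[v^1,\dots,v^k]=\{0\}$ for some $v^1,\dots,v^k\in\mathbb R^n$.

Let $\Gamma$ be a graph with vertex set $D\subset\{1,\dots,n\}$. The *pattern* of $\Gamma$ is the space of all $X\in\mathbb S^n$ such that $X^{j,l}=0$ unless $j=l\in D$ or $\{j,l\}$ is an edge.

Two elementary facts drive the proofs. The first is a standard argument for spaces of matrices of bounded rank, cf. [Fla62].

**Lemma 2.3.**

1) *Let $T(s)$, for real $s$ near $0$, be linear maps between two finite-dimensional spaces. Let $T$ be differentiable at $0$ with $\operatorname{rank}T(s)\le\operatorname{rank}T(0)$ for all $s$. Then $T'(0)$ maps the kernel of $T(0)$ into the range of $T(0)$.*

2) *Let $X,M\in\mathbb S^n$ with $M$ positive definite. Then $XM^{-1}Xw=0$ implies $Xw=0$.*

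*Proof.* For 1) let $T(0)p_1,\dots,T(0)p_r$ be a basis of the range and let $T(0)p=0$. For $s\ne0$ the vectors $T(s)p_1,\dots,T(s)p_r,T(s)p/s$ are linearly dependent. So are their limits as $s\to0$, which is the claim. For 2) note that $(Xw)^TM^{-1}(Xw)=0$. □

A *$k$-product method* for $Mz=b$ successively chooses $v^1,\dots,v^k$ and finally an output $\hat z$. Each of these vectors is a Borel function of the products $Mv^j$ obtained before it. The method may depend arbitrarily on $\mathcal A$ and $b$. Its products determine $M\in\mathcal A$ if and only if $\mathcal L[v^1,\dots,v^k]=\{0\}$.

**Theorem 2.4.** *Let Assumption 2.1 hold. For almost every $b\in\mathbb R^n$, every $k$-product method satisfies, for almost every $M\in\mathcal A^+$,*

$$\hat z=M^{-1}b\quad\Longrightarrow\quad\mathcal L[v^1,\dots,v^k]=\{0\}.$$

*In particular, a method with $k<m$ succeeds only on a null set, whereas $m$ products suffice for all $M\in\mathcal A^+$.*

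*Proof.* Fix $b$. Let $M$ be positive definite, $z:=M^{-1}b$, and let $\mathcal K\subset\mathcal L$ be a subspace. We call $(M,\mathcal K)$ *faithful* if $X=0$ is the only element of $\mathcal K$ with

$$Xz=0\qquad\text{and}\qquad XM^{-1}\mathcal Kz=\{0\}. \tag{1}$$

**Step 1: $(A,\mathcal L)$ is faithful for almost every $b$.** For almost every $b$, the point $z=A^{-1}b$ maximizes $\dim\mathcal Lz$ over $\mathbb R^n$. Let $X\in\mathcal L$ satisfy (1) and let $w\in\mathbb R^n$. Lemma 2.3 1), applied to the maps $Y\mapsto Y(z+sw)$ on $\mathcal L$, gives $Xw\in\mathcal Lz$. Thus $XA^{-1}Xw=0$, and $Xw=0$ by Lemma 2.3 2). Hence $X=0$.

**Step 2: If $(M_0,\mathcal K)$ is faithful and $\mathcal K'\subset\mathcal K$ is a subspace, then $(M,\mathcal K')$ is faithful for almost every $M\in(M_0+\mathcal K)^+$.** Faithfulness is the injectivity of a linear map whose entries are rational functions of $M$. Therefore $(M,\mathcal K)$ is faithful for almost every $M\in(M_0+\mathcal K)^+$. Likewise, almost every $M$ maximizes $\dim\mathcal K'M^{-1}b$ over $(M_0+\mathcal K)^+$. Fix an $M$ with both properties.

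Let $X\in\mathcal K'$ satisfy (1) with $\mathcal K'$ in place of $\mathcal K$, and let $Y\in\mathcal K$. The curve $s\mapsto(M-sY)^{-1}b$ has derivative $w:=M^{-1}Yz$ at $s=0$. Lemma 2.3 1) along this curve gives $Xw\in\mathcal K'z$. Hence $XM^{-1}Xw=0$, and so $Xw=0$. As $Y$ was arbitrary, $X$ satisfies (1) for $\mathcal K$. It follows that $X=0$.

**Step 3: Induction on $k$.** We claim that if $(M_0,\mathcal K)$ is faithful, then for every $k$-product method the Borel set

$$\mathcal Z:=\{M\in(M_0+\mathcal K)^+: M\hat z=b,\ \mathcal K[v^1,\dots,v^k]\ne\{0\}\}$$

is null in $M_0+\mathcal K$. For $\mathcal K=\{0\}$ it is empty, so let $\mathcal K\neq\{0\}$.

If $k=0$, then $\hat z$ is constant and $M\hat z=b$ is an affine condition on $M$. If $\mathcal Z$ were not null, this condition would hold on all of $M_0+\mathcal K$. Then $\mathcal KM_0^{-1}b=\{0\}$, which contradicts faithfulness.

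If $k\ge1$, then $v^1$ is constant, and we put $\mathcal K':=\mathcal K[v^1]$. By Step 2 and Fubini's theorem, almost every translate of $\mathcal K'$ that meets $(M_0+\mathcal K)^+$ contains an $M$ for which $(M,\mathcal K')$ is faithful. On such a translate the first product is constant, so the method acts there as a $(k-1)$-product method. The induction hypothesis and Fubini's theorem prove the claim.

Applying the claim to $(A,\mathcal L)$ gives the implication. The last assertion follows from the definition of $m$. □

**Remark 2.5.** Neither symmetry nor definiteness can be dropped.

1) Let $d$ rows of a nonsymmetric invertible matrix be unknown and the others known, as in [Man21]. The solution lies in a known affine space of dimension $d$, so $d+1$ products determine it. Recovering the matrix takes $n$ products.

2) A system with matrix $\begin{pmatrix}X&I\\ I&0\end{pmatrix}$ and unknown $X\in\mathbb S^{n/2}$ is solved with one product, although $m=n/2$.

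To bound an order of convergence, we need to know by how much the solution remains uncertain. We begin with a uniform version of Step 2. We identify $p=(X,g)\in\mathbb S^n\times\mathbb R^n$ with the affine map $p(w):=Xw+g$ and set $\|p\|:=\|X\|+\|g\|$.

**Lemma 2.6.** *For all $K\ge1$ and $\gamma>0$ there is $\gamma'\in(0,1]$, depending only on $n$, $K$ and $\gamma$, with the following property. Let $I\preceq M\preceq KI$, let $\mathcal R\subset\mathbb S^n\times\mathbb R^n$ be a subspace, and let $E$ be a compact convex subset of the closed unit ball with $0\in E$. If*

$$\max_{w\in E}\|p(w)\|\ge\gamma\|p\|\qquad\forall p\in\mathcal R, \tag{2}$$

*then there is $y\in E$ such that*

$$\|p(y)\|+\max_{p'\in\mathcal R,\ \|p'\|\le1}\|XM^{-1}p'(y)\|\ge\gamma'\|p\|\qquad\forall p=(X,g)\in\mathcal R. \tag{3}$$

*Proof.* Otherwise there are triples $(M_i,\mathcal R_i,E_i)$ that satisfy the hypotheses and violate the conclusion for $\gamma'=1/i$. After passing to a subsequence, $M_i\to M$, $\mathcal R_i\to\mathcal R$ in a Grassmannian, and $E_i\to E$ in the Hausdorff metric. The limit triple satisfies the hypotheses, too.

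Let $\mathcal R(y):=\{p(y):p\in\mathcal R\}$. The points that maximize $\dim\mathcal R(y)$ over $\langle E\rangle$ are dense in $\langle E\rangle$, and $E$ has nonempty interior in $\langle E\rangle$. So there is a maximizer $y\in E$. Choose $y^i\in E_i$ with $y^i\to y$. For each $i$, some $p_i\in\mathcal R_i$ of norm one violates (3) at $y^i$. An accumulation point $p=(X,g)\in\mathcal R$ of $(p_i)$ satisfies

$$\|p\|=1,\qquad p(y)=0,\qquad XM^{-1}\mathcal R(y)=\{0\}.$$

Let $w\in\langle E\rangle$. Lemma 2.3 1), applied to the maps $p'\mapsto p'(y+sw)$ on $\mathcal R$, gives $Xw\in\mathcal R(y)$. Hence $Xw=0$ by Lemma 2.3 2). For $w\in E$ this yields $p(w)=p(y)+X(w-y)=0$, in contradiction to (2). □

In the next lemma, a *rule* assigns vectors $v^1,\dots,v^m$ to each $X\in\mathcal L$ in such a way that $v^k$ depends only on $Xv^1,\dots,Xv^{k-1}$. No regularity is required.

**Lemma 2.7.** *Let Assumption 2.1 hold, let all elements of $\mathcal L$ vanish outside $D\times D$, where $D\subset\{1,\dots,n\}$, and let $K\ge3$. Then there are $c>0$ and $\eta_0\in(0,1/(2m)]$ such that every $M$ with $2I\preceq M\preceq(K-1)I$ admits a vector $z^0$, $\|z^0\|\le1$, with the following property. For every $\eta\in(0,\eta_0]$ and every rule there are $X\in\mathcal L$ with $\|X\|\le m\eta$ and $l\in D$ such that $z:=(M+X)^{-1}Mz^0$ and the vectors assigned to $X$ satisfy*

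$$|z_l-v^k_l|\ge c\,\eta^m\qquad\text{for }k=1,\dots,m.$$

*Proof.* We construct $M_0:=M,M_1,\dots,M_{m-1}$. Given $M_k$, let $v^1,\dots,v^{k+1}$ be the first $k+1$ vectors assigned to $M_k-M$, and set

$$\mathcal K_k:=\mathcal L[v^1,\dots,v^k],\qquad z^k:=M_k^{-1}Mz^0,\qquad \mathcal C_k:=\{Y\in\mathcal K_k:\|Y\|\le1,\ \|Yz^k\|\le\eta^k\}.$$

We will choose $M_{k+1}\in M_k+\eta\,\mathcal C_k$. Adding an element of $\mathcal K_k$ changes neither the first $k$ products nor $v^1,\dots,v^{k+1}$. Thus the notation is consistent, and $\mathcal K_{k+1}$ is known before $M_{k+1}$ is chosen. All matrices within distance $m\eta$ of $M$ lie between $I$ and $KI$.

We show by induction that, for $k=0,\dots,m-1$,

$$\|Xz^k\|+\max_{Y\in\mathcal C_k}\|XM_k^{-1}Yz^k\|\ge\gamma_k\eta^k\|X\|\qquad\forall X\in\mathcal K_k, \tag{4}$$

where $\gamma_k\in(0,1]$ depends only on $n$, $K$ and $k$. For $k=0$ we apply Lemma 2.6 to $\mathcal R=\mathcal L\times\{0\}$, the closed unit ball and $\gamma=1$, and we take $z^0:=y$.

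Let (4) hold for some $k\le m-2$. Define

$$\mathcal R:=\{(X,\eta^{-k-1}Xz^k):X\in\mathcal K_{k+1}\},\qquad E:=\{-\eta^{-k}M_k^{-1}Yz^k:Y\in\mathcal C_k\}.$$

The set $E=-E$ is compact, convex and contained in the unit ball. Let $p=(X,g)\in\mathcal R$ and $\alpha:=\max_{w\in E}\|p(w)\|$. Then $\|g\|\le\alpha$, and $\|Xw\|=\frac12\|p(w)-p(-w)\|\le\alpha$ for $w\in E$. Dividing (4) by $\eta^k$ gives $\gamma_k\|X\|\le\eta\|g\|+\alpha\le2\alpha$. Hence (2) holds with $\gamma=\gamma_k/3$.

Lemma 2.6, applied with $M_k$, provides $\gamma'$ and a point $y=-\eta^{-k}M_k^{-1}Yz^k$ with $Y\in\mathcal C_k$. Let $M_{k+1}:=M_k+\eta Y$. Then

$$z^{k+1}=z^k+\eta^{k+1}\tilde y,\qquad\text{where }\tilde y:=-\eta^{-k}M_{k+1}^{-1}Yz^k.$$

We have $\|M_{k+1}^{-1}-M_k^{-1}\|\le\eta$, $\|\tilde y\|\le1$ and $\|\tilde y-y\|\le\eta$. Every $p=(X,g)\in\mathcal R$ satisfies $Xz^{k+1}=\eta^{k+1}p(\tilde y)$. In particular, $\|p\|\le1$ implies $X\in\mathcal C_{k+1}$. The left-hand side of (4) for $k+1$, divided by $\eta^{k+1}$, is therefore at least

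$$\|p(\tilde y)\|+\max_{p'\in\mathcal R,\ \|p'\|\le1}\|XM_{k+1}^{-1}p'(\tilde y)\|\ge\gamma'\|p\|-3\eta\|X\|,$$

where we used (3). We require $\eta_0\le\gamma'/6$ and set $\gamma_{k+1}:=\gamma'/2$. This completes the induction.

By the definition of $m$ we have $\mathcal K_{m-1}\ne\{0\}$. Inserting an $X$ of norm one into (4), we find $Y\in\mathcal K_{m-1}$ with $\|Y\|\le1$ such that $w:=Yz^{m-1}$ satisfies $\|w\|\ge\gamma_{m-1}\eta^{m-1}/2$. For $\lambda\in[0,\eta]$ let

$$z(\lambda):=(M_{m-1}+\lambda Y)^{-1}Mz^0=z^{m-1}-\lambda(M_{m-1}+\lambda Y)^{-1}w.$$

Then $|w^T(z(\eta)-z(0))|\ge\eta\|w\|^2/K$. Since $w$ vanishes outside $D$, there is $l\in D$ for which $z_l([0,\eta])$ is an interval of length at least $\gamma_{m-1}\eta^m/(2K\sqrt n)$.

The vectors $v^1,\dots,v^m$ assigned to $X:=M_{m-1}+\lambda Y-M$ do not depend on $\lambda$. With $c:=\gamma_{m-1}/(8mK\sqrt n)$, the $c\eta^m$-neighborhoods of $v^1_l,\dots,v^m_l$ cover at most half of that interval. A suitable $\lambda$ thus yields the claim. □

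## 3 The optimal order for structured minimization

We first specify the functions, the methods and the notion of order.

**Definition 3.1.** Let Assumption 2.1 hold.

1) The class $\mathcal F(\mathcal A)$ consists of all strongly convex $f\in C^2(\mathbb R^n)$ with Lipschitz continuous Hessian whose minimizer $\bar u$ satisfies $\nabla^2f(\bar u)\in\mathcal A$. The subclass $\mathcal F_0(\mathcal A)$ consists of those with $\nabla^2f(u)\in\mathcal A$ for all $u$.

2) A *first-order method* is a sequence of arbitrary maps that compute $u^k$, $k\ge1$, from $u^0$, $\nabla^2f(u^0)$ and the values of $f$ and $\nabla f$ at $u^0,\dots,u^{k-1}$. The maps may depend on $\mathcal A$.

3) The *order* of a run $(u^k)$ is
$$\liminf_{k\to\infty}\max\{1,-\ln\Delta_k\}^{1/k}\in[1,\infty],\qquad\text{where }\Delta_k:=\min_{j\le k}\|u^j-\bar u\|.$$

4) The *optimal order* $\rho^*(\mathcal F)$ of a class $\mathcal F$ is the supremum of all $\rho$ for which some first-order method has the following property: for every $f\in\mathcal F$, all runs that start sufficiently close to $\bar u$ have order at least $\rho$.

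If $\Delta_k\to0$, the order is the r-order of $(\Delta_k)$, cf. [OR00, Section 9.2]. Every evaluation point counts as an iterate, including those used for line searches and difference quotients. Approximations at which a method does not evaluate need no separate treatment, since evaluating them after $1,4,9,\dots$ steps is asymptotically free. We include $\nabla^2f(u^0)$ to cover the usual initialization of quasi-Newton methods.

The analysis of Algorithm SEC is short.

**Theorem 3.2.** *Let Assumption 2.1 hold and let $f\in\mathcal F(\mathcal A)$. For all $u^0\neq\bar u$ sufficiently close to $\bar u$, Algorithm SEC is well-defined. Its iterates converge to $\bar u$ q-superlinearly and with r-order at least $\tau_m$.*

*Proof.* Let $H:=F'(\bar u)$. Below, $C$ denotes constants that are independent of $k$ and $u^0$. As $\mathcal L[v^1,\dots,v^m]=\{0\}$, there is $\delta\in(0,1/2]$ such that

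$$\|X\|^2\le C\sum_{j=1}^m\|Xw^j\|^2\qquad\text{whenever }X\in\mathcal L\text{ and }\|w^j-v^j\|\le2\delta\text{ for all }j. \tag{5}$$

We may assume that $\theta<1$ is as small as needed. By induction, $h_k\le\theta^2$ for all $k\ge1$ and $h_{k+1}\le\theta h_k$ for all $k\ge m$. We claim that

$$\|u^k-\bar u-h_kv^k\|\le\delta h_k\qquad\forall k\ge1. \tag{6}$$

For $k\le m+1$ this follows from $\|u^0-\bar u\|\le C\theta^4$.

Let (6) hold up to some $k\ge m+1$. For $k-m\le j<k$, the vector $w^j:=(u^j-u^k)/h_j$ satisfies $\|w^j-v^j\|\le\delta+2\theta\le2\delta$. So (5) applies to these vectors, and $B_k$ is unique. By Taylor's theorem, the least-squares objective at $B=H\in\mathcal A$ is at most $Ch_{k-m}^2$. The same is then true at $B_k$, and (5) gives $\|B_k-H\|\le Ch_{k-m}$. Hence $B_k$ is invertible with $\|B_k^{-1}\|\le C$, and

$$\|u^k-B_k^{-1}F(u^k)-\bar u\|\le Ch_kh_{k-m}=C\theta h_{k+1}\le\delta h_{k+1}.$$

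This proves (6), and thus $h_k/2\le\|u^k-\bar u\|\le2h_k$.

Finally, $h_k=\theta^{1+a_k}$, where $a_1,\dots,a_{m+1}\ge1$ and $a_{k+1}=a_k+a_{k-m}$ for $k\ge m+1$. Induction gives $a_k\ge\tau_m^{k-m-1}$. Together with $h_{k+1}/h_k=h_{k-m}/\theta\to0$, this proves both assertions. □

The main result says that no method can do substantially better.

**Theorem 3.3.** *Let Assumption 2.1 hold. For every first-order method there are $f\in\mathcal F(\mathcal A)$ and a sequence of starting points converging to the minimizer of $f$ such that each of the corresponding runs has order at most*

$$(2m+2)^{1/m}.$$

*If $\mathcal L$ is the pattern of a graph, then $f$ can be chosen in $\mathcal F_0(\mathcal A)$.*

We will build $f$ in stages of $m$ evaluations each. In the proof of the theorem we reduce to the case that, for some $D\subset\{1,\dots,n\}$ and $\mu\in(0,1]$,

$$A\succeq3I,\qquad\text{all }X\in\mathcal L\text{ vanish outside }D\times D,\qquad|(A^{-1})^{j,l}|\ge2\mu\quad\forall j,l\in D. \tag{7}$$

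If $\mathcal L$ is treated as a pattern, $D$ is its vertex set.

Let $f\in C^\infty(\mathbb R^n)$, $\bar u\in\mathbb R^n$, $\varepsilon\in(0,1]$, and let $P\subset\mathbb R^n$ be finite. We call $(f,\bar u,\varepsilon,P)$ *admissible* if

- (a) there is $M\in\mathcal A$ such that $\nabla f(u)=M(u-\bar u)$ whenever $\|u-\bar u\|\le\varepsilon$;
- (b) there is $l\in D$ such that $|x_l-\bar u_l|\ge\varepsilon$ for all $x\in P$.

The set $P$ records the points that the method has already seen. The following lemma performs one stage.

**Lemma 3.4.** *Let Assumption 2.1 and (7) hold. There are $c_1,C_1,\delta_0>0$ with the following property. Let $(f,\bar u,\varepsilon,P)$ be admissible with $\|M-A\|\le\mu$, let $N\ge\max\{1,|P|\}$ and let $0<\delta\le\delta_0$. Consider a procedure that chooses $x^1,\dots,x^m$, each as a function of the values and gradients at the preceding ones. Then there is an admissible tuple $(f^+,\bar u^+,\varepsilon^+,P\cup\{x^1,\dots,x^m\})$, where the $x^k$ are the points chosen for $f^+$, such that:*

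1) *$f^+=f$ near $P$, and $f^+-f$ and its derivatives up to order three are bounded in norm by $C_1\delta$ on $\mathbb R^n$.*

2) *$\|\bar u^+-\bar u\|\le\varepsilon/4$ and $\varepsilon^+=c_1\delta^{2m+1}N^{-m-1}\varepsilon^{2m+2}\le\varepsilon/2$.*

3) *If $\mathcal L$ is the pattern of a graph with vertex set $D$, then $\nabla^2(f^+-f)(u)\in\mathcal L$ for all $u$.*

*Proof.* Let $K:=\|A\|+2$. Then $2I\preceq M\preceq(K-1)I$ and $|(M^{-1})^{j,l}|\ge\mu$ for all $j,l\in D$. We take $c$, $\eta_0$ and $z^0$ from Lemma 2.7 and set $\delta_0:=\eta_0$. Fix $\psi\in C^\infty(\mathbb R)$ with $\psi(s)=s$ for $|s|\le2$ and $\psi(s)=0$ for $|s|\ge3$. Define

$$h:=\frac\varepsilon4,\qquad t:=\frac{\mu\delta h^2}{20nN},\qquad\eta:=\delta t.$$

**Step 1: Separation from $P$ in all coordinates of $D$.** With $l$ from (b) and $\sigma\in[0,\delta h^2]$, let

$$\tilde f(u):=f(u)-\sigma h\,\psi\big((u_l-\bar u_l)/h\big),\qquad w:=\bar u+\sigma M^{-1}e^l.$$

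By (b) we have $\tilde f=f$ near $P$. Moreover, $\|w-\bar u\|\le h/4$, and $\nabla\tilde f(u)=M(u-w)$ for $\|u-w\|\le h$.

For fixed $x\in P$ and $j\in D$, the values of $\sigma$ with $|w_j-x_j|<5t$ form an interval of length at most $10t/\mu$. These intervals have total length at most $\delta h^2/2$. We can therefore fix $\sigma$ such that

$$|w_j-x_j|\ge5t\qquad\forall x\in P,\ j\in D. \tag{8}$$

**Step 2: Insertion of a linear problem.** Let $a:=w-tz^0$ and define $\Psi:\mathbb R^n\to\mathbb R^n$ by $\Psi_j(u):=\psi((u_j-a_j)/t)$. For $X\in\mathcal L$ let

$$f_X(u):=\tilde f(u)+\frac{t^2}2\Psi(u)^TX\Psi(u).$$

By (8), the functions $\Psi_j$, $j\in D$, vanish near $P$. Hence $f_X=f$ near $P$.

The value and the gradient of $f_X$ at a point $x$ depend on $X$ only through $X\Psi(x)$. Consequently, $v^k:=\Psi(x^k)$ defines a rule. Lemma 2.7 provides $X$, $z$ and an index $l^+\in D$. We set $f^+:=f_X$ and $\bar u^+:=a+tz$.

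For $\|u-a\|\le2t$ we have $\|u-w\|\le3t\le h$, and thus

$$\nabla f^+(u)=M(u-w)+X(u-a)=(M+X)(u-\bar u^+).$$

Since $\|z-z^0\|\le m\eta\le1/2$, this identity holds on the ball of radius $t/2$ about $\bar u^+$, and $\Psi(\bar u^+)=z$.

In coordinate $l^+$, the point $\bar u^+$ differs from each $x\in P$ by at least $4t$, because of (8). By Lemma 2.7, it differs in this coordinate from each $x^k$ by at least $c\eta^mt/\max|\psi'|$. The new tuple is therefore admissible with

$$\varepsilon^+:=\min\{1/2,\ c/\max|\psi'|\}\,\eta^mt.$$

This number has the form stated in 2). Also, $\|\bar u^+-\bar u\|\le h/4+t/2\le\varepsilon/4$.

For $0\le r\le3$, the $r$-th derivatives of the two perturbations are bounded by constant multiples of $\sigma h^{1-r}\le\delta$ and $\eta t^{2-r}\le\delta$, respectively. This proves 1).

The Hessian of the first perturbation is a multiple of $e^l(e^l)^T$. That of the second has the form $\Lambda X\Lambda+\Lambda'$, where $\Lambda$ and $\Lambda'$ are diagonal and $\Lambda'$ vanishes outside $D\times D$. This proves 3). □

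*Proof of Theorem 3.3.* **Step 1: Reduction to (7).** The substitution $u\mapsto Tu$ with invertible $T$ replaces $\mathcal A$ by $T^T\mathcal AT$. It preserves the probing number and the order of runs, and it transforms first-order methods into first-order methods. For the assertion on $\mathcal F(\mathcal A)$ we may thus prescribe the positive definite matrix $A$ freely. This gives (7) with $D=\{1,\dots,n\}$.

Now let $\mathcal L$ be the pattern of a graph. Its probing number is the maximum of those of the connected components, because probing vectors for different components can be added. Passing to a smaller class of functions, we may assume that the graph is connected.

Let $X_0\in\mathcal L$ be the sum of the graph Laplacian and the identity on $D$. Its $D\times D$ block $\hat X_0$ is an irreducible nonsingular M-matrix, so $\hat X_0^{-1}$ has positive entries. The $D\times D$ block of $(A+\lambda X_0)^{-1}$ equals $(S+\lambda\hat X_0)^{-1}$, where $S$ is a Schur complement of $A$. Multiplied by $\lambda$, it tends to $\hat X_0^{-1}$ as $\lambda\to\infty$. We replace $A$ by $A+\lambda X_0\in\mathcal A^+$ with $\lambda$ large. Multiplying $\mathcal A$ and all functions by a large constant then gives (7).

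**Step 2: Construction of $f$.** We treat countably many runs of the method. The stages $i$ with $s!\le i<(s+1)!$ form block $s$, where $s=1,2,\dots$ We assign the blocks to the runs so that each run receives infinitely many.

We start from $f_1(u):=\frac12u^TAu$, $\bar u^1:=0$, $\varepsilon_1:=1$ and $P_1:=\emptyset$. At stage $i$ we have an admissible tuple $(f_i,\bar u^i,\varepsilon_i,P_i)$, and we consider the run that owns this stage. If that run has not begun, we give it the starting point $\bar u^i+\varepsilon_ie^l$, with $l$ from (b), and add this point to $P_i$. This preserves admissibility. We then apply Lemma 3.4 to the next $m$ evaluations of the run, using

$$N_i:=(m+1)i,\qquad\delta_i:=2^{-i}\min\{\delta_0,\mu/C_1\}.$$

The result is the tuple for stage $i+1$. The lemma always applies, since its part 1) ensures $\|\nabla^2f_i(u)-A\|\le\mu$ for all $i$ and $u$.

By part 1), the $f_i$ converge uniformly, together with three derivatives, to a strongly convex $f\in C^3(\mathbb R^n)$ with bounded third derivative. By part 2), the $\bar u^i$ converge to a point $\bar u$ with $\|\bar u-\bar u^i\|\le\varepsilon_i/2$. Property (a) yields $\nabla f(\bar u)=0$ and $\nabla^2f(\bar u)\in\mathcal A$. Hence $f\in\mathcal F(\mathcal A)$, and in the case of a pattern $f\in\mathcal F_0(\mathcal A)$ by part 3). The starting points converge to $\bar u$.

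The functions $f$ and $f_i$ have the same values, gradients and Hessians on $P_i$. The constructed runs are therefore the runs of the method on $f$. By (b),

$$\|x-\bar u\|\ge\varepsilon_i/2\qquad\forall x\in P_i. \tag{9}$$

**Step 3: The order.** Part 2) of Lemma 3.4 gives $-\ln\varepsilon_{i+1}\le(2m+2)(-\ln\varepsilon_i)+Ci$ with $C$ independent of $i$. Dividing by $(2m+2)^{i+1}$ and summing, we obtain $-\ln\varepsilon_i\le C'(2m+2)^i$.

Fix a run and one of its blocks $s\ge2$. Let $i:=(s+1)!$ and $k:=m\cdot s\cdot s!-1$. The block has $s\cdot s!$ stages, so the iterates $u^0,\dots,u^k$ of this run belong to $P_i$. From (9) we infer

$$\max\{1,-\ln\Delta_k\}^{1/k}\le\big(1+C'(2m+2)^i\big)^{1/k}.$$

Along the blocks of the run we have $k\to\infty$ and $i/k\to1/m$. The right-hand side thus tends to $(2m+2)^{1/m}$. □

Together, the two theorems identify the leading term of the optimal order.

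**Corollary 3.5.** *Let Assumption 2.1 hold. Then*

$$\tau_m\le\rho^*(\mathcal F(\mathcal A))\le(2m+2)^{1/m}.$$

*In particular, uniformly in $n$ and $\mathcal A$,*

$$\rho^*(\mathcal F(\mathcal A))=1+(1+o(1))\frac{\ln m}{m}\qquad\text{as }m\to\infty.$$

*If $\mathcal L$ is the pattern of a graph, both statements also hold for $\mathcal F_0(\mathcal A)$.*

*Proof.* The inequalities follow from Theorems 3.2 and 3.3. The upper bound has the stated expansion. For fixed $\alpha\in(0,1)$, the number $t:=m^{\alpha/m}$ satisfies $t^m(t-1)\to0$ as $m\to\infty$. Since $\tau_m^m(\tau_m-1)=1$, it follows that $\tau_m>t\ge1+\alpha\ln(m)/m$ for large $m$. □

**Remark 3.6.**

1) Any fixed amount of additional smoothness leaves the leading term unchanged. For an integer $\nu\ge3$, replace $\delta h^2$ by $\delta h^{\nu-1}$ and $\eta=\delta t$ by $\eta=\delta t^{\nu-2}$ in the proof of Lemma 3.4. Then $f\in C^\nu(\mathbb R^n)$, and $2m+2$ becomes $(\nu-1)((\nu-2)m+1)$.

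2) For $\mathcal F_0(\mathcal A)$ some restriction on $\mathcal L$ is necessary. If $\mathcal L$ consists of the multiples of $I$ and $n\ge2$, then $\mathcal F_0(\mathcal A)$ contains only quadratic functions. These can be minimized with finitely many evaluations.

3) Algorithm SEC serves to establish an attainable order in exact arithmetic. We make no claim about its practical performance.

## 4 Examples

### 4.1 Mixed linear–nonlinear systems

Let $F_{d+1},\dots,F_n$ be affine with known gradients, where $d\ge1$. By symmetry, only the leading $d\times d$ block of $\nabla^2f$ is unknown. Thus $\mathcal L$ is the pattern of the complete graph on $\{1,\dots,d\}$, and $m=d$ by Lemma 4.1 below. Table 1 compares Corollary 3.5 with the order that [Man21, Corollary 3.8] guarantees for Broyden's method.

*Table 1: Orders per evaluation for gradients with $d$ nonlinear components*

| $d$ | $2^{1/(2d)}$ | $\tau_d$ (attained) | $(2d+2)^{1/d}$ (upper bound) |
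|---|---|---|---|
| 2 | 1.1892 | 1.4656 | 2.4495 |
| 10 | 1.0353 | 1.1843 | 1.3622 |
| 100 | 1.0035 | 1.0343 | 1.0545 |
| 1000 | 1.0003 | 1.0053 | 1.0076 |

### 4.2 General patterns

The *degeneracy* of a graph is the largest minimum degree of any of its subgraphs. The following estimates are known in other language, cf. [PT79, GS18].

**Lemma 4.1.** *Let $\mathcal L$ be the pattern of a nonempty graph with degeneracy $k$ and clique number $\omega$. Then*

$$\max\{\omega,\ 1+k/2\}\le m\le k+1.$$

*Proof.* Choose $V\in\mathbb R^{n\times(k+1)}$ such that any $k+1$ rows are linearly independent. Suppose that $XV=0$ for some nonzero $X\in\mathcal L$. The indices of the nonzero rows of $X$ induce a subgraph, which has a vertex of degree at most $k$. The row of this vertex has at most $k+1$ nonzero entries, in contradiction to the choice of $V$.

Given fewer than $\omega$ vectors, some $\xi\ne0$ supported on a largest clique is orthogonal to all of them. Then $\xi\xi^T\in\mathcal L$ annihilates them, so $m\ge\omega$.

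Finally, a subgraph with $q$ vertices and minimum degree $k$ has a pattern of dimension at least $q(1+k/2)$. Each product imposes at most $q$ conditions on it, so $m\ge1+k/2$. □

It follows from Corollary 3.5 that the optimal order stays bounded away from one along a family of patterns if and only if their degeneracies are bounded. The known constant entries play no role, as long as $\mathcal A$ contains a positive definite matrix.

For band matrices with $k$ subdiagonals we obtain $m=k+1$. For trees with at least one edge, which include the tridiagonal and arrowhead patterns, we obtain $m=2$. The order $\tau_2\approx1.4656$ is then attainable in every dimension, although all $n$ equations may be nonlinear.

## 5 Summary

We have shown that the probing number $m$ governs how fast deterministic first-order methods can converge on strongly convex functions whose Hessian is Lipschitz continuous and lies in a known affine space at the minimizer. The optimal order per evaluation is between $\tau_m$ and $(2m+2)^{1/m}$, and hence equals $1+(1+o(1))\ln(m)/m$ as $m\to\infty$. For patterns of graphs this remains true if the structure holds at every point. The underlying reason is that, outside null sets, adaptive matrix–vector products cannot solve a structured positive definite system without determining its matrix. We have not determined the exact optimal order for fixed $m$.
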